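# Tying with Sahni's knapsack algorithm to solve circuit satisfiability

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone games; Knapsack problem; Partial enumeration; Fine-grained complexity; Parameterized complexity

## Abstract

We study the computational cost of the monotone game of Apolloni, Bassis, Gaito, Malchiodi and Zoppis. Alice packs a knapsack with Sahni's algorithm: she tries every set of at most $\gamma$ out of $n$ objects and completes it greedily, skipping the objects that do not fit. Bob must collect at least as much profit, and we let him use any algorithm.

Let $n^{\tau_\gamma}$ be his best running time, up to factors polynomial in the bit length of the numbers. Let $2^{\sigma v}$ be the best time for the satisfiability of circuits with $v$ inputs, up to factors polynomial in their size. We prove that $\gamma\sigma\le\tau_\gamma\le\gamma$ and $\tau_\gamma/\gamma\to\sigma$. Under the Strong Exponential Time Hypothesis his exponent is therefore exactly $\gamma$, about twice what reductions from $\gamma$-SUM can give.

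If $\sigma=1$ holds also for algorithms with advice, training does not help him. For fixed $\gamma\ge2$, $\eta>0$ and any polynomial bound on his memory, there are infinitely many $n$ with an instance distribution on which $T$ steps avoid defeat with probability at most $T/n^{\gamma-\eta}$. Trying random sets nearly attains this bound. Skipping is essential: if Alice's greedy routine halts at the first object that does not fit, the exponent is at most $\lceil(\gamma+1)/2\rceil$.

## 1. Introduction

When we choose between approximation algorithms we normally compare their guarantees, and we discard a slow algorithm once a faster one promises as much. A competition is judged differently. The two solutions are compared on the instance at hand, and a better guarantee does not prevent a defeat.

Apolloni et al. [1] use such a competition as a model of learning. Alice and Bob (A and B) both run Sahni's knapsack algorithm [2], and B raises his *strength*, the size of the enumerated sets, after each defeat. Their Theorems 14 and 15 show that polynomially many contests make further defeats unlikely. The computation is feasible only under a polynomial bound on A's running time, because strength $\gamma$ costs about $n^{\gamma+1}$ operations. They also note that rounding schemes [3] are polynomial in the strength. This raises the question of how much B could save with a better algorithm than A's. We study it in the following variant of their Game_1.

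**Game_3.** *A and B compete on knapsack instances drawn from a finite set $\mathfrak S$:*

- *A runs Sahni's algorithm at a fixed strength $\gamma$;*
- *B knows $\gamma$ and may run any algorithm, possibly a randomized one;*
- *B loses a contest if he does not return a feasible solution at least as profitable as A's;*
- *B's effort is the time he spends on a contest.*

B need not reproduce A's solution, nor find an optimal one. A similar freedom is called *permissive* in the study of local search [4].

Sahni's guarantee has been obtained at lower cost [5], and a relative error $\eta$ is now attainable in time $\tilde O(n+\eta^{-2})$ [6,7]. These results give no instance-by-instance comparison with his algorithm. The closest lower bounds that we know concern $\gamma$-SUM, where one number must be chosen from each of $\gamma$ lists so as to hit a target [8–10]. Its direct encoding as a knapsack instance shows that B's task is W[1]-hard, and that it needs time $n^{\Omega(\gamma)}$ under the Exponential Time Hypothesis. The same route is used for knapsack local search in [11]. It cannot give an exponent above $\lceil\gamma/2\rceil$, since meeting in the middle [12] solves $\gamma$-SUM within that exponent.

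We pass this limit by putting the greedy phase to work. Karloff and Ruzzo [13] showed that superincreasing knapsacks can evaluate circuits, and we use their idea of assigning one digit to each gate. We combine it with the listing of partial assignments, as in [9], and with the principle that a short guess followed by a circuit evaluation captures the class W[P] [14]. In our instances *every* solution as good as A's reveals a satisfying input. This yields the following results.

- B's exponent, divided by $\gamma$, tends to the exponent of circuit satisfiability. No hypothesis is needed for this (Theorem 5).
- B has a deterministic fixed-parameter strategy that never loses if and only if FPT = W[P] (Corollary 6).
- Under the Strong Exponential Time Hypothesis (SETH), never losing takes time $\binom n\gamma^{1-o(1)}$, for fixed $\gamma\ge2$ and for regularly growing $\gamma=o(n)$ (Theorem 7).
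- Under a nonuniform satisfiability hypothesis, no training that leaves B with a polynomial memory improves substantially on trying random sets, for the worst instance distribution (Theorem 10).

Under these hypotheses the strategy of [1], in which B just climbs towards A's strength, has an essentially optimal cost per contest. Some hypothesis is unavoidable, since if P = NP then B can solve every instance exactly in polynomial time.

The paper is organized as follows. Section 2 sets up the framework and gives the construction. Section 3 deals with avoiding defeat on every instance, and Section 4 with training. Section 5 examines a halting greedy routine, and Section 6 draws conclusions.

## 2. The computational framework

Time is measured on a random access machine with logarithmic cost. Algorithms may be randomized, with success probability $2/3$, unless we call them deterministic. When $\gamma$ is fixed, constants and polynomials may depend on it.

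### 2.1. Sahni's algorithm

**Definition 1.** An *instance* $s$ has $n$ objects, with positive integer weights $w_i$ and profits $z_i$, and a capacity $b$ such that $\max_i w_i\le b<\sum_iw_i$. We write $\ell$ for the largest bit length among $n$, $b$, the $w_i$ and the $z_i$. A *solution* is a set of objects of total weight at most $b$, and its *value* is its total profit.

The *completion* of a solution, called its *seed*, is obtained by scanning the other objects in nonincreasing order of $z_i/w_i$, with ties broken by index, and packing each one that fits. Sahni's algorithm at strength $\gamma$ returns a best completion of a seed of at most $\gamma$ objects. We denote its value by $V_\gamma(s)$.

An algorithm *matches strength* $\gamma$ if on every $s$ it returns a solution of value at least $V_\gamma(s)$. We denote by $\tau_\gamma$ the infimum of the $\tau\ge1$ for which this is possible in time $n^\tau\mathrm{poly}(\ell)$.

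When the numbers are short, a completion does not require a full scan. The halving device in the next proof is folklore in programming contests.

**Lemma 2.** *For fixed $\gamma\ge1$, after a preprocessing of time $n\,\mathrm{poly}(\ell)$, the value of the completion of any seed of at most $\gamma$ objects can be computed in time $\mathrm{poly}(\ell)$. Hence $\tau_\gamma\le\gamma$.*

**Proof.** Number the objects in scanning order. The seed cuts this list into at most $\gamma+1$ intervals. It is thus enough to simulate the scan of an interval $[a,a']$ with residual capacity $\rho\ge1$.

Let $2^j\le\rho<2^{j+1}$. Call an object *light* if its weight is below $2^j$, and *heavy* otherwise. Let $L_j(i)$ be the total weight of the light objects among the first $i$, and put $R=\rho+L_j(a-1)$. Consider the first $i\in[a,a']$ that is either

- light, with $L_j(i)>R-2^j$; or
- heavy, with $L_j(i)+w_i\le R$.

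Before $i$ the residual capacity stays at least $2^j$, and the scan packs exactly the light objects. It then packs $i$, which leaves a residual capacity below $2^j$. If there is no such $i$, it packs exactly the light objects of the interval.

For each $j<\ell$ we store the array $L_j$, the prefix sums of the light profits, and a range-minimum tree on the numbers $L_j(i)+w_i$ of the heavy objects. These give $i$ and the profit collected up to $i$ in $O(\log n)$ arithmetic operations. We repeat from $i+1$, at most $\ell$ times, since $j$ decreases.

Finally, we evaluate all $O(n^\gamma)$ seeds and complete the best one by an ordinary scan. □

### 2.2. The satisfiability exponents

**Definition 3.** A *circuit* has $v$ inputs and $g\ge1$ two-input NAND gates, numbered in topological order. The last gate is the output.

We denote by $\sigma$ the infimum of the $\alpha\ge0$ such that circuit satisfiability can be decided in time $2^{\alpha v}\mathrm{poly}(v+g)$. We denote by $\sigma^*$ the same infimum for algorithms that receive an advice string, which depends only on $(v,g)$ and whose length obeys the same bound.

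Exhaustive search gives $\sigma,\sigma^*\le1$. We use three standard facts.

**(F1)** SETH [15] asserts that for every $\eta>0$ there is a $q$ such that $q$-SAT has no algorithm of time $O(2^{(1-\eta)v})$. By the sparsification lemma [16], it implies that for every $\eta>0$ there is a $d$ such that the satisfiability of circuits with $g\le dv$ has no algorithm of time $O(2^{(1-\eta)v})$. In particular, SETH implies $\sigma=1$.

**(F2)** Deciding whether a circuit accepts an input with exactly $\gamma$ ones, with parameter $\gamma$, is W[P]-complete [14].

**(F3)** If a deterministic algorithm decides circuit satisfiability in time $2^v\mathrm{poly}(v+g)/v^{\omega(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [17].

### 2.3. Packing a circuit into a knapsack

Call a solution *exact* if its weight is $b$. In the following construction the seed chooses an input and the greedy scan evaluates the circuit on it.

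**Lemma 4.** *Let $\gamma,r\ge1$, and let $C$ be a circuit with $\gamma r$ inputs and $g$ gates. There are an instance $s_C$ with*

$$n=\gamma2^r+3g-1,\qquad \ell\le4g+\gamma(r+1)+2\log_2(n+1)+1, \tag{1}$$

*and an integer $t>1$, both computable in time $n\ell\log^{O(1)}n$, such that:*

*(a) the exact solutions correspond to the inputs that satisfy $C$, and each has $\gamma+g$ objects;*

*(b) the objects are scanned by nonincreasing weight, and each exact solution is the completion of a seed of $\gamma$ objects;*

*(c) the exact solutions have value $t$, and all other solutions have smaller value.*

*Consequently, a solution of value at least $V_\gamma(s_C)$ has value $t$ if and only if $C$ is satisfiable.*

**Proof.** Put $N=2^r$ and $H=n16^g$. Split the inputs into $\gamma$ blocks of $r$ bits. For an input or gate $u$, let $\mu(u,j)\in\{0,1,2\}$ be the number of terminals of gate $j$ fed by $u$, and set

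$$\phi(u)=\sum_{j=1}^g\mu(u,j)\,16^{g-j}.$$

For each block $i$ and each assignment $y$ to its bits, create a *block object* of weight

$$H(N+1)^{i-1}+\sum_{u\text{ in block }i}y_u\,\phi(u). \tag{2}$$

For each gate $j$, create *gate objects* $G_{j,0},G_{j,1},G_{j,2}$ of respective weights

$$4\cdot16^{g-j}+\phi(j),\qquad 3\cdot16^{g-j}+\phi(j),\qquad 2\cdot16^{g-j}, \tag{3}$$

but omit $G_{g,2}$. The object $G_{j,a}$ represents the case in which exactly $a$ terminals of gate $j$ carry a 1. It passes a 1 to the successors of the gate when $a<2$. Finally, set

$$b=H\sum_{i=1}^{\gamma}(N+1)^{i-1}+4\sum_{j=1}^g16^{g-j},\qquad t=(n+1)b-\gamma-g,$$

and give an object of weight $w$ the profit $(n+1)w-1$.

Every weight is at most $b$, and the block objects alone weigh more than $b$. Since $b<H(N+1)^\gamma$, we get (1). The instance is produced by $O(n\log n)$ additions and shifts.

*Proof of (a).* Call the term $H(N+1)^{i-1}$ in (2) a *high part*. Call the rest of (2), and each weight in (3), a *low part*. Every low part is less than $16^g$, so the low parts of any set add up to less than $H$. An exact solution must therefore reproduce the two sums in $b$ separately.

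Each block has $N$ objects, so adding high parts causes no carry in base $N+1$. An exact solution thus contains one object from each block, and these define an input $x$. Let $a_j$ be the number of terminals of gate $j$ that carry a 1 on input $x$.

Call the coefficient of $16^{g-j}$ in the low parts *digit $j$*. It receives at most $4+3+2$ from the objects of gate $j$, and at most 2 through each of the two terminals of that gate. The total is at most 13. Hence there is no carry, and every digit must add up to 4.

Suppose inductively that, for each $j'<j$, the only chosen object of gate $j'$ is $G_{j',a_{j'}}$. Then digit $j$ receives $a_j$ through the terminals, so the objects of gate $j$ must supply $4-a_j\in\{2,3,4\}$. Any two of them supply at least 5. The solution therefore contains $G_{j,a_j}$ and no other object of that gate. For $j=g$ this object exists only if $a_g<2$, that is, only if $x$ satisfies $C$.

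Conversely, for a satisfying $x$, these $\gamma+g$ objects have total weight $b$.

*Proof of (b).* The ratio $n+1-1/w$ increases with $w$. Since $\phi(j)<16^{g-j}$, the scan meets the block objects first, and then $G_{1,0},G_{1,1},G_{1,2},G_{2,0},\dots$ in this order.

Take as seed the $\gamma$ block objects of a satisfying input. The residual capacity is below $H$, so no other block object fits. Suppose that on reaching gate $j$ the scan has added exactly $G_{1,a_1},\dots,G_{j-1,a_{j-1}}$. In the residual capacity, the digits before $j$ are 0, digit $j$ is $4-a_j$, and each later digit lies between 2 and 4. The residual capacity is thus less than $(5-a_j)16^{g-j}$, and no $G_{j,a}$ with $a<a_j$ fits.

The object $G_{j,a_j}$ does fit, because it belongs to an exact solution that contains everything packed so far. It leaves less than $16^{g-j}$, so no further object of gate $j$ fits. By induction, the completion is that exact solution.

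*Proof of (c).* By (a), an exact solution has value $t$. Any other solution has value at most $(n+1)(b-1)$, which is less than $t$ because $\gamma+g\le n$. □

## 3. Dimensioning the effort for avoiding every defeat

**Theorem 5.** *For every $\gamma\ge1$ we have $\gamma\sigma\le\tau_\gamma\le\gamma$. Moreover,*

$$\lim_{\gamma\to\infty}\frac{\tau_\gamma}{\gamma}=\sigma.$$

*In particular, $\tau_\gamma=\gamma$ for all $\gamma$ if and only if $\sigma=1$.*

**Proof.** Lemma 2 gives $\tau_\gamma\le\gamma$. Suppose that strength $\gamma$ can be matched in time $n^\tau\mathrm{poly}(\ell)$, with $\tau\ge1$. Given a circuit, add idle inputs and apply Lemma 4 with $r=\lceil v/\gamma\rceil$. Then $n=O(2^{v/\gamma}+g)$ and $\ell=O(v+g)$. One run of the matching algorithm decides satisfiability in time $2^{\tau v/\gamma}\mathrm{poly}(v+g)$. Hence $\gamma\sigma\le\tau_\gamma$.

For the limit, fix $\alpha>\sigma$. Given an instance and a threshold, build a circuit whose $\gamma\lceil\log_2(n+1)\rceil$ inputs name at most $\gamma$ objects. It accepts if they form a seed whose completion reaches the threshold. Its size is polynomial in $n$ and $\ell$, with a degree independent of $\gamma$.

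A binary search on the threshold, followed by fixing the inputs one at a time, finds a best seed with $\mathrm{poly}(\ell)$ satisfiability tests. Repeating each test makes the overall error probability small. Thus $\tau_\gamma\le\alpha\gamma+c_\alpha$, where $c_\alpha$ does not depend on $\gamma$. Divide by $\gamma$, let $\gamma\to\infty$, and then let $\alpha$ decrease to $\sigma$. □

A saving at one strength therefore spreads to all large strengths. For instance, $\tau_2\le1.9$ would give $\tau_\gamma\le(0.95+o(1))\gamma$.

**Corollary 6.**

*(i) Deciding whether $V_\gamma(s)\ge t$, with parameter $\gamma$, is W[P]-complete. A deterministic algorithm that matches every strength $\gamma$ in time $f(\gamma)(n\ell)^{O(1)}$, for a computable $f$ and an exponent independent of $\gamma$, exists if and only if FPT = W[P].*

*(ii) If a deterministic algorithm matches some fixed strength $\gamma\ge2$ in time $n^\gamma\mathrm{poly}(\ell)/\log^{\omega(1)}n$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

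*(iii) If $\sigma=1$, $\gamma\ge2$ and $0<\eta<1$, no algorithm matches strength $\gamma$ in time $O(n^{\gamma+1-\eta})$ on the instances with $\ell\le2n$.*

**Proof.** (i) Let $D$ be a circuit as in (F2). Build a circuit $C$ that reads $\gamma$ indices of inputs of $D$, checks that they are valid and distinct, and evaluates $D$ with ones in those positions. The blocks have logarithmic length, so $s_C$ has polynomial size. Lemma 4 then gives the hardness both of the decision problem and of matching.

In the other direction, use a circuit with $n$ inputs that mark the seed and $\gamma$ idle inputs. Let it accept when the seed is feasible and its completion has value at least $t$. It accepts an input with exactly $\gamma$ ones if and only if $V_\gamma(s)\ge t$. This proves membership in W[P]. If FPT = W[P], a best seed is found by binary search and input fixing, as before.

(ii) In the first reduction of Theorem 5 we have $n^\gamma=O(2^vg^\gamma)$ and $\log_2n\ge v/\gamma$. The instance is built in time $2^{v/2}\mathrm{poly}(v+g)$. Hence (F3) applies.

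(iii) Pad the given circuit $C$ to $(\gamma+1)r$ inputs. Apply Lemma 4 to

$$C'(x)=\bigvee_{y\in\{0,1\}^r}C(x,y),$$

which has $\gamma r$ inputs and $O(2^rg)$ gates. Then $n=O(2^rg)$, and (1) gives $\ell\le2n$ for large $n$. Building the instance takes time $n^2\log^{O(1)}n$. The assumed algorithm would thus give $\sigma\le1-\eta/(\gamma+1)$. □

By (i), the bound on A's running time in [1] cannot be lifted by giving B a rounding scheme, or any other algorithm, unless FPT = W[P]. By (iii), with long numbers the lower bound reaches the exponent $\gamma+1$ of Sahni's own count of arithmetic operations.

Strengths in [1] may also grow with $n$. The next theorem covers regular sublinear growth. For fixed $\gamma$, it shows in addition that polynomially bounded numbers suffice.

**Theorem 7.** *Assume SETH. Let $\gamma(n)\ge2$ be an integer function, computable in time $\mathrm{poly}(\log n)$, such that $\gamma(n)=o(n)$ and $0\le\gamma(n+1)-\gamma(n)\le1$. Put $M=\binom n{\gamma(n)}$. For every $\eta>0$ there is a constant $c$ such that no algorithm matches strength $\gamma(n)$ in time $O(M^{1-\eta})$ on the instances whose numbers are at most $M^c$.*

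**Proof.** We may assume $\eta<1/2$. Put

$$r(n)=\Big\lfloor\log_2\frac{n}{2\gamma(n)}\Big\rfloor,\qquad\lambda(n)=\gamma(n)r(n).$$

Then $r(n)\to\infty$ and $\lambda(n)=o(n)$. The bounds $(n/\gamma)^\gamma\le M\le(en/\gamma)^\gamma$ give $\log_2M=(1+o(1))\lambda(n)$. Also $\lambda(n+1)/\lambda(n)\to1$, since $\gamma(n)$ either is eventually constant or tends to infinity by unit steps.

Take $d$ from (F1) for $\eta/2$. Given a circuit with $v$ inputs and $g\le dv$, choose the least $n$ with $\lambda(n)\ge v$. Then $\lambda(n)=(1+o(1))v$. Add idle inputs and apply Lemma 4 with $\gamma(n)$ and $r(n)$. For large $v$ the instance has at most $n/2+3dv\le n$ objects.

Bring their number to $n$ with objects of weight $b$ and profit 1. These never fit beside a nonempty seed, and they belong to no solution of value at least $t$. The last assertion of Lemma 4 therefore still holds.

By (1), the numbers have $O(dv)$ bits, so they are at most $M^c$ for a constant $c$. Since $M\ge\binom n2$, the construction takes time $n\,\mathrm{poly}(v)\le M^{1/2+o(1)}$. The assumed algorithm would decide satisfiability in time $2^{(1-\eta+o(1))v}$, contrary to (F1). □

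## 4. Training for the game

### 4.1. Trading effort for losing probability

In [1] B has a milder goal than matching. He faces one distribution, he may train on it, and he tolerates a small losing probability. We now allow him unlimited training and bound only what he retains from it. Some such bound is needed, since he could otherwise memorize $\mathfrak S$.

**Definition 8.** A *player with memory $m$ and effort $T\ge1$* is a read-only table of at most $m$ bits, containing a randomized program and its data. A fixed universal machine runs it for at most $T$ steps on each instance, with random access to the table, the instance and a work space. The table may depend in any way on the instance distribution.

One strategy needs no training at all.

**Fact 9.** *For fixed $\gamma\ge1$ and any $q\ge1$, an effort $(n+q)\,\mathrm{poly}(\ell)$ suffices to avoid defeat on every instance with probability at least $\frac12\min\{1,q/(n+1)^\gamma\}$.*

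**Proof.** Draw $q$ tuples uniformly from $\{0,\dots,n\}^\gamma$, where 0 names no object. Evaluate the feasible ones by Lemma 2 and complete the best. A best seed is drawn with probability at least $1-\exp(-q/(n+1)^\gamma)$. □

Apart from a factor $n^{O(\eta)}$, the next theorem shows that this linear return on effort is the best possible.

**Theorem 10.** *Assume $\sigma^*=1$. Fix integers $\gamma\ge2$ and $c\ge1$, and a real $0<\eta<1$. For infinitely many $n$ there is a finite nonempty set $\mathfrak S$ of instances, with $n$ objects and $\ell\le n^\eta$, that has the following property. In Game_3 with the uniform distribution on $\mathfrak S$, every player with memory $n^c$ and any effort $T$ satisfies*

$$\mathrm P(\text{B does not lose})\le\frac{T}{n^{\gamma-\eta}}. \tag{4}$$

The proof assembles a team of players by the greedy covering argument of [18], in the spirit of hard-core sets [19]. It then shares the team's memory among many subproblems, a standard way to amortize preprocessing (see [20]).

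**Proof.** For large $r$ put $N=2^r$, $g_r=\lceil N^{\eta/8}\rceil$ and $n=\gamma N+3g_r-1$. Let $\mathfrak F_r$ be the set of instances $s_C$, where $C$ ranges over the satisfiable circuits with $\gamma r$ inputs and $g_r$ gates. There are at most $(\gamma r+g_r)^{2g_r}$ such circuits. Hence, for large $r$,

$$1+\ln|\mathfrak F_r|\le n^{\eta/4},\qquad \ell\le n^{\eta/4}. \tag{5}$$

Suppose that the theorem fails. Then, for every large $r$, each nonempty subset of $\mathfrak F_r$ admits a player that violates (4). Such a player has $T<n^{\gamma-\eta}$. By fixing his best random bits and appending them to his table, we make him deterministic, with memory $n^c+n^\gamma$.

*(1) Building a team.* Start from $\mathfrak S_1=\mathfrak F_r$. Choose such a player for $\mathfrak S_i$, with effort $T_i$, and let $\mathfrak S_{i+1}$ consist of the instances of $\mathfrak S_i$ on which he loses. Then

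$$|\mathfrak S_{i+1}|\le|\mathfrak S_i|\exp\left(-T_i/n^{\gamma-\eta}\right).$$

Continue until no instance is left, and let $\mathfrak S_p$ be the last nonempty set. From $|\mathfrak S_p|\ge1$ we get $\sum_{i<p}T_i\le n^{\gamma-\eta}\ln|\mathfrak F_r|$. Adding $T_p$ and using (5),

$$\sum_{i\le p}T_i\le n^{\gamma-3\eta/4}. \tag{6}$$

In particular $p\le n^\gamma$. For large $r$, all the tables and efforts fit in $N^D$ bits, where $D=c+2\gamma+1$.

*(2) Deciding small circuits.* Given a circuit $C$ with $\gamma r$ inputs and $g_r$ gates, build $s_C$ once and run each member of the team for his $T_i$ steps. Accept if one of them returns a solution of value $t$. If $C$ is satisfiable, some member does so by the construction of the team. Otherwise none can, by Lemma 4.

Simulating member $i$ and checking his output takes time $T_i\ell\log^{O(1)}n$. By (5) and (6), the total time is

$$\left(n^{1+\eta/4}+n^{\gamma-\eta/2}\right)\log^{O(1)}n\le N^{\gamma-\eta/3}$$

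for large $r$.

*(3) Deciding all circuits.* Given a circuit with $v$ inputs and $g$ gates, put $r=\lfloor v/(2D)\rfloor$. If $g+3>g_r$, then $2^v\le4^D(g+3)^{16D/\eta}$, and exhaustive search takes polynomial time.

Otherwise, fix all but $\gamma r$ inputs in every possible way. Three extra gates supply the constants 0 and 1, and idle gates bring each restricted circuit to $g_r$ gates. Decide all the restricted circuits by step (2), using the same team. The advice has $N^D\le2^{v/2}$ bits, and the time is

$$2^{v-\gamma r}N^{\gamma-\eta/3}\,\mathrm{poly}(v+g)=2^{v-\eta r/3}\,\mathrm{poly}(v+g).$$

Thus $\sigma^*\le1-\eta/(6D)$, a contradiction. □

**Remark 11.** On these distributions, a losing probability of at most $\varepsilon$ requires an effort of at least $(1-\varepsilon)n^{\gamma-\eta}$, however many contests B has seen. The hypothesis is also necessary. If $\sigma^*<1$, the second reduction in Theorem 5 gives a constant $\beta<1$ such that, for every large $\gamma$, a player with polynomial memory matches strength $\gamma$ with effort $n^{\beta\gamma}$ on all large instances with $\ell\le n$.

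### 4.2. Locating the minimal strength

B might hope at least to identify the strength he needs without paying for it. Let $\gamma^*(s)$ be the least strength at which Sahni's algorithm is optimal on $s$. This is the quantity B seeks in [1] when $\mathfrak S=\{s\}$ and A plays at full strength.

**Theorem 12.** *Assume $\sigma=1$, and fix $\gamma\ge2$ and $0<\eta<1$. No algorithm of time $n^{\gamma-\eta}\mathrm{poly}(\ell)$ distinguishes the instances with $\gamma^*(s)\le\gamma$ from those with $\gamma^*(s)\ge n/2$, even if it is given the optimal value.*

**Proof.** Start from $s_C$, with $n_0$ objects and capacity $b$, and put $d=n_0+3$. Multiply its weights by $2d$ and let the new capacity be $b'=2db$. Add

- a *spoiler* of weight 1;
- $d-1$ *small decoys* of weight 2;
- a *large decoy* of weight $b'-2(d-1)$.

There are now $n=2(d-1)$ objects. An object of weight $w$ receives the profit $3dw-\pi$. The penalty $\pi$ is 1 for the old objects and the spoiler, 3 for the small decoys, and $\gamma+g-3(d-1)$ for the large decoy. The old objects keep their scanning order. They precede the spoiler, which precedes the small decoys.

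By parity, no exact solution contains the spoiler. Modulo $2d$, every decoy weighs 2 and every old object weighs 0. An exact solution is therefore either an old exact solution or the set of all $d$ decoys. In both cases its value is $t'=3db'-\gamma-g$.

Only the large decoy has a negative penalty, so any other solution has value at most

$$3d(b'-1)+3(d-1)-\gamma-g<t'.$$

Thus the optimal value is $t'$, whatever $C$ is.

If $C$ is satisfiable, take the seed of Lemma 4(b). It leaves at most $b'-2d$, so the large decoy does not fit. The old objects then fill the knapsack before the spoiler is reached. Hence $\gamma^*\le\gamma$.

If $C$ is unsatisfiable, the decoys form the only optimal solution. Suppose that it is the completion of a seed that misses a small decoy. When the scan reaches the spoiler, the residual capacity is at least 2, so the spoiler is packed, a contradiction. Hence $\gamma^*\ge d-1=n/2$.

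As in Theorem 5, the assumed algorithm would give $\sigma\le1-\eta/\gamma$. □

Since A's value is known in advance on these instances, the results of the contests give B no further information.

## 5. Halving the exponent against a halting routine

Definition 1 follows Sahni's algorithm, whose scan skips an object that does not fit and goes on. The short description in [1] could also be read as a routine that *halts* at the first such object. Lemma 4 relies on skipping, and the two readings lead to different costs.

**Theorem 13.** *For fixed $\gamma\ge1$, if A completes her seeds with the halting routine, B can match her deterministically in time $n^{\lceil(\gamma+1)/2\rceil}\mathrm{poly}(\ell)$.*

**Proof.** We meet in the middle, as in [12]. Number the objects in scanning order and put $h=\lceil(\gamma+1)/2\rceil$. Each of A's completions consists of a possibly empty prefix $\{1,\dots,j\}$ and at most $\gamma$ later objects.

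Call a prefix together with at most $h-1$ later objects a *head*. Call a set of at most $\gamma-h+1\le h$ objects a *tail*. There are $O(n^h)$ heads and tails, and prefix sums give their weights and profits. A's solution splits into a head and a tail such that every object of the head precedes every object of the tail. Conversely, every such pair of total weight at most $b$ is a solution. It suffices to find the best pair.

Let $i$ decrease from $n$ to 0. Keep the tails contained in $\{i+1,\dots,n\}$ in a balanced search tree, keyed by weight and storing the largest profit in each subtree. For every head whose last object is $i$, with $i=0$ for the empty head, query the most profitable tail that fits beside it. This takes $O(n^h)$ insertions and queries. □

If $\sigma=1$, then for every $\gamma\ge3$ the halting routine is strictly cheaper to match than Sahni's. By merely continuing her scan, A roughly doubles B's exponent.

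## 6. Conclusions

Judging an approximation algorithm by the contests it wins leads to a different cost from judging it by its guarantee. For Sahni's algorithm we obtained:

(i) an unconditional correspondence between the cost of matching it and the cost of circuit satisfiability;

(ii) the exact exponent $\gamma$ when $\sigma=1$, and in particular under SETH;

(iii) an essentially tight relation between effort and losing probability, for trained players with polynomial memory, when $\sigma^*=1$.

Two questions remain open.

- How small can the numbers in Theorem 7 be? Dynamic programming matches any strength with $O(nb)$ operations, so the exponent $\gamma$ requires $b\ge n^{\gamma-1-o(1)}$. Our constant $c$ depends on $\eta$.
- The set $\mathfrak S$ of Theorem 10 comes from an existence argument. Can an efficiently samplable distribution with the same property be obtained from a worst-case hypothesis?
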